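\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\thalb}{\tfrac{1}{2}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
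\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily General Resolvents by Separation:\\
Short Proofs of Characterization and Extension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang and Yao replaced the identity in the definition of a
resolvent by a suitable monotone bijection $F$ from a reflexive Banach
space onto its dual. They proved that monotone operators correspond to
$F$-firmly nonexpansive mappings, with maximality corresponding to full
domain, and they extended every such mapping to the whole space by an
explicit formula. Their proofs rest on a surjectivity theorem of
Mart\'{\i}nez-Legaz and on the duality theory of the proximal average.

We obtain each of the two results directly, by separating two convex
sets once. The characterization needs one auxiliary function and no
conjugates. The extension needs neither the self-duality of the proximal
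average nor any theorem on representative functions. The maximal
monotonicity of $F$, previously a hypothesis, turns out to be automatic.
\end{abstract}

\section{Introduction}

In what follows, $X$ denotes a real reflexive Banach space, $X^*$ its
dual, and $\scal{\cdot}{\cdot}$ the pairing between them. We write
$\gra A$, $\dom A$, $\ran A$ and $A^{-1}$ for the graph, domain, range
and inverse of a set-valued operator $A$. A mapping defined on a subset
of $X$ is regarded as an operator with empty values elsewhere. An
operator $A\colon X\To X^*$ is called \emph{monotone} when
$\scal{x-y}{x^*-y^*}\geq 0$ for all $(x,x^*)$ and $(y,y^*)$ in its graph,
and \emph{maximal monotone} when, in addition, no further point can be
added to the graph without violating this condition.

In Hilbert space, the resolvents $(A+\Id)^{-1}$ of maximal monotone
operators are exactly the everywhere defined firmly nonexpansive
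mappings; see Minty \cite{Minty} and Eckstein and Bertsekas
\cite{EckBer}. Bauschke, Wang and Yao \cite[Corollary~5.2]{BWY} carried
this over to the resolvents $(A+F)^{-1}F$, which include those built from
the duality mapping or from a Bregman distance. The difficult step, the
surjectivity of $A+F$, is taken there from Mart\'{\i}nez-Legaz
\cite{ML}, who generalized a theorem of Rockafellar \cite{Rock70}. The
shortest proofs of it known to us follow Simons and Z\u{a}linescu
\cite{SimZal} in applying Fenchel duality to Fitzpatrick functions; see
in particular Simons \cite[Theorem~4.3]{SSDB}. The extension theorem
\cite[Theorem~8.1]{BWY} requires two more results, both imported through
\cite{BW}: a certain proximal average is autoconjugate, and autoconjugate
functions represent maximal monotone operators \cite{BurSva,Penot}.

\emph{Our purpose is to prove both theorems, in full generality, using
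one separation of convex sets for each and none of these intermediate
results.} The idea of applying the Hahn--Banach theorem in $X\times X^*$
belongs to the works just cited, and Borwein \cite{Borwein} used its
sandwich form for monotone operators. What we add is a shorter way to the
conclusion. For the characterization, we complete the square in the
separating function and read off the solution. For the extension, we
separate before minimizing out the auxiliary variable of the proximal
average.

Section~\ref{s:tools} contains the notation and the sandwich lemma.
In Section~\ref{s:easy}, a change of variables settles every implication
in the characterization but one. That one is proved in
Section~\ref{s:hard}, which ends with the main result
(Theorem~\ref{t:main}). The extension theorem (Theorem~\ref{t:ext})
occupies Section~\ref{s:ext}. Two examples and a comparison with the
earlier proofs are given in Section~\ref{s:ex}.

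\section{A quadratic form and a sandwich}
\label{s:tools}

Let $Z=X\times X^*$, normed by $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$.
Following Simons \cite{SSDB}, for $z=(x,x^*)$ and $w=(y,y^*)$ we put
\begin{equation}
q(z)=\scal{x}{x^*}\quad\text{and}\quad
[z,w]=\scal{x}{y^*}+\scal{y}{x^*}.
\end{equation}
Thus $A$ is monotone $\Leftrightarrow$ $q(z-w)\geq0$ for all
$z,w\in\gra A$. Because $X$ is reflexive, $p\mapsto[\cdot,p]$ is a linear
isometry of $Z$ onto $Z^*$. Every continuous affine function on $Z$ can
therefore be written as
\begin{equation}\label{e:square}
z\mapsto [z,p]-q(p)+\delta=q(z)-q(z-p)+\delta,
\quad\text{where $p\in Z$ and $\delta\in\RR$.}
\end{equation}
Expanding the right side below shows that every finite convex combination
in $Z$ satisfies
\begin{equation}\label{e:variance}
\sum_i\lambda_iq(z_i)-q\Big(\sum_i\lambda_iz_i\Big)
=\thalb\sum_{i,j}\lambda_i\lambda_j\,q(z_i-z_j).
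\end{equation}

The proof of the characterization quotes only Baire's theorem and the
following fact.

\begin{fact}[Eidelheit]\label{f:sep}
\emph{(See \cite[Theorem~1.1.3]{Zal}.)}
If $H$ and $K$ are nonempty convex subsets of a real normed space with
$\inte H\neq\varnothing$ and $K\cap\inte H=\varnothing$, then some nonzero
continuous linear functional $L$ satisfies $\sup L(H)\leq\inf L(K)$.
\end{fact}

We use them through the classical sandwich lemma, whose proof we include.

\begin{lemma}[sandwich]\label{l:sandwich}
Let $E$ be a real Banach space, let $g\colon E\to\RR$ be concave and
upper semicontinuous, and let $K\subseteq E\times\RR$ be a nonempty convex
set with $g(e)\leq t$ for all $(e,t)\in K$. Then there is a continuous
affine function $\ell\geq g$ with $\ell(e)\leq t$ for all $(e,t)\in K$.
\end{lemma}
\begin{proof}
The closed sets $\menge{e}{g(e)\geq-k}$, $k\in\NN$, cover $E$, so one of
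them contains a ball. Hence the convex set $H=\menge{(e,t)}{t\leq g(e)}$
has interior points. These satisfy $t<g(e)$ and so lie outside $K$. By
Fact~\ref{f:sep}, there are $(e^*,\alpha)\neq(0,0)$ and $\beta\in\RR$
such that $\scal{e}{e^*}+\alpha t$ is at most $\beta$ on $H$ and at least
$\beta$ on $K$. Letting $t\to-\infty$ in $H$ gives $\alpha\geq0$. If
$\alpha=0$, then $e^*$ is bounded above on $E$ and so vanishes too, which
is excluded. Take $\ell=(\beta-e^*)/\alpha$.
\end{proof}

\section{Full domain implies maximality \ldots}
\label{s:easy}

Our standing hypothesis is that
\begin{equation}\label{e:standing}
\boxed{\;\text{$F\colon X\to X^*$ is strictly monotone, surjective, and
3*-monotone.}\;}
\end{equation}
The first condition means that $\scal{x-y}{Fx-Fy}>0$ whenever $x\neq y$;
in particular, $F$ is a bijection. For a surjective $F$, the last
condition reads
\begin{equation}\label{e:3star}
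\big(\forall(x,x^*)\in Z\big)\quad
\sup_{y\in X}\scal{x-y}{Fy-x^*}<+\infty.
\end{equation}

\begin{definition}
\emph{(See \cite{BWY}.)}
The \emph{$F$-resolvent} of $A\colon X\To X^*$ is $T_A=(A+F)^{-1}F$.
We call $T\colon X\To X$ \emph{$F$-firmly nonexpansive} when it is at
most single-valued and
\begin{equation}
(\forall x,y\in\dom T)\quad
\scal{Tx-Ty}{FTx-FTy}\leq\scal{Tx-Ty}{Fx-Fy}.
\end{equation}
\end{definition}

Since $F$ is a bijection, so is
\begin{equation}
\Theta\colon X\times X\to Z\colon(x,u)\mapsto(u,Fx-Fu).
\end{equation}
This change of variables underlies the Minty parametrization of
\cite[Theorem~6.1]{BWY}. It saves work to start from it.

\begin{proposition}\label{p:dict}
For $A\colon X\To X^*$ and $T\colon X\To X$, we have:
\begin{enumerate}
\item\label{p:dict1}
$T=T_A$ $\Leftrightarrow$ $\gra A=\Theta(\gra T)$ $\Leftrightarrow$
$A=FT^{-1}-F$.
\item\label{p:dict2}
$A$ is monotone $\Leftrightarrow$ $T_A$ is $F$-firmly nonexpansive.
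\item\label{p:dict3}
If $A$ is monotone and $\dom T_A=X$, then $A$ is maximal monotone.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:dict1}: We have $u\in T_Ax$ $\Leftrightarrow$ $Fx-Fu\in Au$, so
$\gra T_A=\Theta^{-1}(\gra A)$. Also,
$\gra(FT^{-1}-F)=\menge{(u,Fx-Fu)}{u\in Tx}=\Theta(\gra T)$.

\ref{p:dict2}: By \ref{p:dict1}, $A$ is monotone exactly when
\begin{equation}
q\big(\Theta(x,u)-\Theta(y,v)\big)
=\scal{u-v}{Fx-Fy}-\scal{u-v}{Fu-Fv}\geq0
\end{equation}
for all $(x,u),(y,v)\in\gra T_A$. This is the required inequality, and
for $x=y$ it forces $u=v$.

\ref{p:dict3}: If $B$ is a monotone extension of $A$, then $T_B$ extends
$T_A$ by \ref{p:dict1} and is at most single-valued by \ref{p:dict2}.
As $\dom T_A=X$, we get $T_B=T_A$, and so $B=A$.
\end{proof}

The next property is among the hypotheses of \cite{BWY}.

\begin{corollary}\label{c:Fmax}
$F$ is maximal monotone.
\end{corollary}
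\begin{proof}
Its $F$-resolvent $x\mapsto F^{-1}(\thalb Fx)$ is defined everywhere.
\end{proof}

\section{\ldots\ and conversely}
\label{s:hard}

Fix $c\in X$ and set
$N=\Theta(\{c\}\times X)=\menge{(y,Fc-Fy)}{y\in X}$.
By Proposition~\ref{p:dict}\ref{p:dict1}, every $A\colon X\To X^*$
satisfies
\begin{equation}\label{e:meet}
c\in\dom T_A\quad\Leftrightarrow\quad N\cap\gra A\neq\varnothing.
\end{equation}
We measure how far a point $z\in Z$ is from lying in $N$ by
\begin{equation}
d(z)=\sup_{n\in N}q(z-n).
\end{equation}

\begin{lemma}\label{l:d}
We have $0\leq d<+\infty$, and $d$ vanishes exactly on $N$. Moreover,
$q-d$ is concave and upper semicontinuous.
\end{lemma}
\begin{proof}
Explicitly, $d(x,x^*)=\sup_{y\in X}\scal{x-y}{Fy-(Fc-x^*)}$. This is
finite by \eqref{e:3star}, and nonnegative because we may take $y=x$. By
Corollary~\ref{c:Fmax}, it is zero exactly when $Fc-x^*=Fx$. Finally,
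$q-d=\inf_{n\in N}\big([\cdot,n]-q(n)\big)$ is an infimum of continuous
affine functions.
\end{proof}

Here is the key step: a quadric $\menge{z}{q(z-p)=\delta}$ passes between
$N$ and any monotone graph.

\begin{proposition}\label{p:key}
Let $A\colon X\To X^*$ be monotone with nonempty graph. Then there
exists $p\in Z$ such that
\begin{equation}\label{e:key}
(\forall m\in\gra A)\quad q(m-p)\geq d(p).
\end{equation}
\end{proposition}
\begin{proof}
Let $K=\conv\menge{(m,q(m))}{m\in\gra A}$. By \eqref{e:variance}, every
$(z,t)\in K$ satisfies $t\geq q(z)\geq q(z)-d(z)$. Apply
Lemma~\ref{l:sandwich} with $g=q-d$. The resulting function $\ell$
satisfies $\ell\geq q$ on $N$ and $\ell\leq q$ on $\gra A$. When $\ell$
is written as in \eqref{e:square}, this says that
\begin{equation}
(\forall n\in N)(\forall m\in\gra A)\quad q(n-p)\leq\delta\leq q(m-p).
\end{equation}
Take the supremum over $n$.
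\end{proof}

\begin{theorem}[Bauschke--Wang--Yao characterization]\label{t:main}
Let $A\colon X\To X^*$ and $T\colon X\To X$ be related by
$T=(A+F)^{-1}F$ or, what is the same, by $A=FT^{-1}-F$. Then:
\begin{enumerate}
\item $A$ is monotone $\Leftrightarrow$ $T$ is $F$-firmly nonexpansive.
\item $A$ is maximal monotone $\Leftrightarrow$ $T$ is $F$-firmly
nonexpansive and $\dom T=X$.
\end{enumerate}
In particular, a monotone $A$ is maximal exactly when $\ran(A+F)=X^*$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:dict} and the identity
$\dom T=F^{-1}(\ran(A+F))$, it remains to show that $\dom T=X$ when $A$
is maximal monotone. In that case $\gra A\neq\varnothing$. Given
$c\in X$, take $p$ from Proposition~\ref{p:key}. Since $d(p)\geq0$,
\eqref{e:key} and maximality give $p\in\gra A$. We may thus put $m=p$ in
\eqref{e:key}, which yields $d(p)=0$, i.e., $p\in N$. By \eqref{e:meet},
$c\in\dom T$.
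\end{proof}

\begin{remark}
Up to an affine change of variables and an affine term, $d-q$ is the
Fitzpatrick function \cite{Fitz} of $F$. The convexification of $q$ over
a monotone graph is familiar from \cite{Penot,Borwein}. For the duality
mapping, Simons \cite{Simons98} obtained an inequality of the type
\eqref{e:key} from a minimax theorem and used it in the same way.
\end{remark}

\section{The explicit extension}
\label{s:ext}

The construction below is that of \cite[Theorem~8.1]{BWY}, with the two
points in the proximal average written as $z+w$ and $z-w$. The function
$\Phi^@$ is the conjugate of the Fitzpatrick function $\Phi$, with its
variables transposed. The formulas presuppose $C\neq\varnothing$; the
empty mapping is extended by $\Id$.

\begin{theorem}[Bauschke--Wang--Yao extension]\label{t:ext}
Let $\varnothing\neq C\subseteq X$, let $T\colon C\to X$ be $F$-firmly
nonexpansive, and put $A=FT^{-1}-F$. For $z\in Z$, define
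\begin{gather}
\Phi(z)=\sup_{m\in\gra A}\big([z,m]-q(m)\big),\qquad
\Phi^@(z)=\sup_{u\in Z}\big([z,u]-\Phi(u)\big),\label{e:Phi}\\
\Psi(z)=\min_{w\in Z}
\big(\thalb\Phi(z+w)+\thalb\Phi^@(z-w)+\thalb\|w\|^2\big),\label{e:Psi}
\end{gather}
and let $\widetilde A$ be the operator with graph
$\menge{z\in Z}{\Psi(z)=q(z)}$. Then
$\widetilde T=(\widetilde A+F)^{-1}F$ is an $F$-firmly nonexpansive
extension of $T$ with domain $X$.
\end{theorem}
\begin{proof}
Put $h(z,w)=\thalb\Phi(z+w)+\thalb\Phi^@(z-w)$. The operator $A$ is
monotone by Proposition~\ref{p:dict}, so \eqref{e:Phi} gives
\begin{equation}\label{e:ongraph}
(\forall m\in\gra A)\quad\Phi(m)=q(m)\quad\text{and}\quad
\Phi^@(m)\leq q(m).
\end{equation}
Both $\Phi$ and $\Phi^@$ are convex and lower semicontinuous, and both
majorize $[\cdot,m]-q(m)$ for each $m\in\gra A$. Thus $h$ is convex and
lower semicontinuous, and $h(z,\cdot)$ is bounded below. It follows that
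$\Psi$ is convex and, by reflexivity, that the minimum in \eqref{e:Psi}
(possibly $+\infty$) is attained.

\emph{Step 1: $\widetilde T$ is an $F$-firmly nonexpansive extension of
$T$.} By the definition of $\Phi^@$,
\begin{equation}\label{e:young}
h(z,w)\geq\thalb[z+w,z-w]=q(z)-q(w)\geq q(z)-\thalb\|w\|^2.
\end{equation}
Hence $\Psi\geq q$. For $m\in\gra A$, \eqref{e:ongraph} gives
$\Psi(m)\leq h(m,0)\leq q(m)$, so $\widetilde A$ extends $A$. If
$z_1,z_2\in\gra\widetilde A$ have midpoint $z$, then
\begin{equation}
\tfrac14q(z_1-z_2)=\thalb\Psi(z_1)+\thalb\Psi(z_2)-q(z)
\geq\Psi(z)-q(z)\geq0
\end{equation}
by \eqref{e:variance}, so $\widetilde A$ is monotone. Now use
Proposition~\ref{p:dict}\ref{p:dict1} and \ref{p:dict2}.

\emph{Step 2: $\dom\widetilde T=X$.} Fix $c\in X$, with $N$ and $d$ as
in Section~\ref{s:hard}. By \eqref{e:young} and Lemma~\ref{l:d}, we can
apply Lemma~\ref{l:sandwich} in $Z\times Z$ to the epigraph of $h$ and
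the function $(z,w)\mapsto q(z)-d(z)-\thalb\|w\|^2$. We obtain
$p,r\in Z$ and $\beta\in\RR$ such that
\begin{equation}\label{e:two}
(\forall z,w\in Z)\quad
q(z)-d(z)-\thalb\|w\|^2\leq[z,p]-[w,r]-\beta\leq h(z,w).
\end{equation}
For $z=n\in N$, the left inequality reads
$\beta\leq q(p)-q(p-n)+\thalb\|w\|^2-[w,r]$. The infimum over $n$ and $w$
gives
\begin{equation}\label{e:left}
\beta\leq q(p)-d(p)-\thalb\|r\|^2.
\end{equation}
Next, let $u\in Z$ and $m\in\gra A$, and take $z=\thalb(u+m)$ and
$w=\thalb(u-m)$ in the right inequality of \eqref{e:two}. In view of
\eqref{e:ongraph},
\begin{equation}
\thalb\big([p+r,m]-q(m)\big)+\thalb\big([p-r,u]-\Phi(u)\big)\leq\beta.
\end{equation}
The supremum over $m$ and $u$ gives $h(p,r)\leq\beta$. Together with
\eqref{e:left}, this yields
\begin{equation}
q(p)\leq\Psi(p)\leq h(p,r)+\thalb\|r\|^2\leq q(p)-d(p)\leq q(p).
\end{equation}
So $\Psi(p)=q(p)$ and $d(p)=0$, i.e., $p\in N\cap\gra\widetilde A$.
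By \eqref{e:meet}, $c\in\dom\widetilde T$.
\end{proof}

\begin{remark}
Step~1 is standard; compare \cite{BW} and \cite[Lemma~3.17]{SSDB}. The
maximality of $\widetilde A$, which \cite{BWY} quotes from \cite{BW}, is
now a consequence of Step~2 and
Proposition~\ref{p:dict}\ref{p:dict3}. Note also that neither step uses
Proposition~\ref{p:key} or Theorem~\ref{t:main}.
\end{remark}

\section{Examples and comparison}
\label{s:ex}

The 3*-monotonicity of $F$ was used only to make $d$ finite. We first
compute $d$ for the rotators considered in \cite{BWY}.

\begin{example}
Let $X=\RR^2$, and let $F$ be the rotation through
$\theta\in\left[0,\pi/2\right[$. Substituting $v=x-y$, we find
\begin{equation}
d(x,x^*)=\sup_{v\in\RR^2}\big(\scal{v}{x^*+Fx-Fc}-\|v\|^2\cos\theta\big)
=\frac{\|x^*+Fx-Fc\|^2}{4\cos\theta}.
\end{equation}
On $\gra A$, this is a multiple of the squared residual of the inclusion
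$Fc\in Ax+Fx$.
\end{example}

\begin{example}[3*-monotonicity cannot be omitted]
Let $X=\RR^2$, let $R(x_1,x_2)=(-x_2,x_1)$, and let
$F(x_1,x_2)=R(x_1,x_2)+(\arctan x_1,\arctan x_2)$. Then $F$ is strictly
monotone. It is surjective, because $F(x_1,x_2)=(a,b)$ reduces to
$x_1+\arctan(\arctan x_1-a)=b$, which the intermediate value theorem
solves. The skew linear operator $A=-R$ is maximal monotone, yet
$\ran(A+F)$ is bounded.
\end{example}

\begin{remark}
We close by recording what has been removed from the earlier proofs.
\begin{enumerate}
\item
The route to Theorem~\ref{t:main} through \cite[Theorem~4.3]{SSDB} forms
the Fitzpatrick functions of both $A$ and $F$. It shows that each lies
between $q$ and its own conjugate \cite[Theorem~3.11]{SSDB}, follows these
inequalities through a translation and a reflection
\cite[Lemmas~3.13 and~3.14]{SSDB}, and then invokes Fenchel duality.
Our proof uses no conjugate and no Fitzpatrick function of $A$; the
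identities \eqref{e:square} and \eqref{e:variance} do their work. The
gain is in this apparatus and not in the underlying principle, since both
routes rest on separation and on Baire's theorem.
\item
The proof of Theorem~\ref{t:ext} in \cite{BWY} chains three theorems:
$\Psi$ is autoconjugate, hence $\widetilde A$ is maximal monotone, hence
$\widetilde A+F$ is surjective. Each has its own duality argument. The
single separation \eqref{e:two} replaces all three.
\end{enumerate}
\end{remark}

\end{document}
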